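# Optimal accuracy schedules for derivative-free minimization near a nondegenerate minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accuracy should be distributed over the function evaluations when the user controls the evaluation error and pays more for a smaller error. We seek $b$ correct bits of a nondegenerate minimizer of a function of $n\ge4$ variables with Lipschitz continuous Hessian. Evaluations are confined to a normalized neighborhood of the minimizer, and their errors are arbitrary within the requested bounds.

Algorithms with dynamic accuracy usually evaluate coarsely at first and more finely as they approach a solution. Their convergence theory does not say whether this rule minimizes the computation time.

We determine, up to an absolute constant, how many evaluations must have more than $s$ bits. The number is $nb/s$ if $s\ge b/n$ and $n^2\log(b/s)/\log n$ if $s\le b/n$, for all $s$ between $C_0\log n$ and $\frac32b-C_0\log n$, where $C_0$ is an absolute constant. One deterministic algorithm attains all these numbers at once, and one distribution of problems forces all of them on every randomized algorithm. Suppose in particular that the cost of a value is proportional to its number of bits, and that $b$ exceeds a constant multiple of $n\log n$. Then the optimal total cost is $\Theta(nb\log n)$, whereas the best algorithm that never loosens its accuracy costs $\Theta(n^{3/2}b)$. To reach the optimal order, the accuracy must be loosened $\Omega(n/\log^2n)$ times.

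## Contents

1. Introduction
2. Framework of minimization with controllable accuracy
3. A derivative-free Newton algorithm with non-monotone accuracy
4. A lower bound on the accuracy profile of every algorithm
5. Optimal total cost
6. Concluding Remarks

## 1 Introduction

We study the least evaluation cost at which the problem

$$\underset{x}{\text{minimize}}\ f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

can be solved to high precision near a nondegenerate minimizer $x^*$. The situation is as follows.

- **(S1)** Only approximate values of $f$ are available.
- **(S2)** For any accuracy $\nu\in(0,1]$, we can obtain a number $f_\nu(x)$ with $|f_\nu(x)-f(x)|\le\nu$. Such an evaluation is said to have $s=\log_2(1/\nu)$ *bits*.
- **(S3)** An evaluation with $s$ bits costs $c(s)$, where $c$ is nondecreasing.

For example, $c(s)$ is proportional to $s$ when $f$ is computed by a linearly convergent inner iteration. It is a power of $s$ for an exponentially convergent discretization solved in polynomial time.

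Trust-region methods that choose their own accuracy were studied by Carter [4] and by Conn, Gould and Toint [5, Section 10.6]. Derivative-free versions were given by Takaki and Yamashita [17], Kurokawa [11], and Ehrhardt and Roberts [8]. Our starting point is [11]. Its design rests on the rule that values should be coarse far from a solution and fine near it. It also observes that an inner iteration can be resumed, so that refining an old value may be cheap. It proves global convergence and leaves open whether the total cost is small.

Later work on cost falls into two classes. The first lets the accuracy vary. Van Dessel and Glineur [19] and Suvorikova *et al.* [16] optimize the accuracy schedule within the convergence bounds of given methods. Paing and Jacot [13] find the optimal exponent of the cost for convex problems when accuracy has a power-law price. For linear problems there is a general theory, described by Plaskota [14].

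The second class counts evaluations of one fixed quality. Kerger [9], Wu *et al.* [21] and Dorn *et al.* [7] prove lower bounds for exact function values, and Dereziński *et al.* [6] do so for exact matrix-vector products. Loginov *et al.* [12] determine, up to logarithms, the largest admissible fixed error. In our setting this error corresponds to about $\frac32b$ bits when $b$ bits of $x^*$ are sought. None of these results says how many evaluations are needed at each intermediate accuracy.

In this work we answer that question. Let $N(s)$ be the number of points that an algorithm evaluates with more than $s$ bits, and define

$$\Phi(y)=\begin{cases}ny&\text{if }0<y\le n,\\[2pt] n^2\,\dfrac{\log y}{\log n}&\text{if }y\ge n.\end{cases}\tag{1.2}$$

Let $n\ge4$ and $s_0=C_0\log n$, where $C_0$ is an absolute constant. On the local problem class of Section 2, the optimal profile is

$$N(s)=\Theta\big(\Phi(b/s)\big)\qquad\text{simultaneously for all }s_0\le s\le\tfrac32b-s_0$$

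(Theorems 3.4 and 4.6). Since the total cost is an integral of $N(s)$, it is essential that the upper bound comes from a single algorithm and the lower bound from a single distribution of problems. The algorithm does not know $c$. Nevertheless, for $b\ge24ns_0$, it is optimal within a factor $\mathcal O(\Lambda)$ for every continuous cost with $c(2s)\le\Lambda c(s)$ (Theorem 5.1).

We also determine what is lost if the accuracy is never loosened. For $c(s)=s^\beta$ and $b\ge24ns_0$, the optimal costs have the following orders, with constants depending only on $\beta$.

| Cost exponent | All algorithms | Accuracy never loosened |
|---|---|---|
| $0<\beta<1$ | $n^{2-\beta}\,b^\beta$ | $n^{1+1/(1+\beta)}\,b^\beta$ |
| $\beta=1$ | $nb\log n$ | $n^{3/2}\,b$ |
| $\beta>1$ | $n\,b^\beta$ | $n^{1+1/(1+\beta)}\,b^\beta$ |

Thus the coarse-to-fine rule, taken literally, loses a power of $n$, whatever models and sample points are used. Theorem 5.3 gives the whole trade-off between the two columns. All our lower bounds allow randomization and the resumed evaluations suggested in [11].

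The algorithm combines three known devices: doubling the precision in Newton's method [3], reusing a derivative matrix [2, 15], and Kiełbasiński's recursive iterative refinement [10]. The usefulness of loosening accuracy is also known for inexact Krylov methods [1]. Our main contribution is the proof that the resulting profile cannot be improved, and that repeated loosening is necessary.

Section 2 fixes the framework, and Section 3 presents the algorithm. Section 4 proves the lower bound. Section 5 derives the optimal costs, and Section 6 discusses the limitations.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a matrix or multilinear form. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\log$ has base 2. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows a dependence.

## 2 Framework of minimization with controllable accuracy

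We assume $n\ge4$ and put $s_0=C_0\log n$. The absolute constant $C_0\ge40$ is fixed in the proof of Lemma 4.5.

### 2.1 Objective functions

**Assumption 2.1** *The function $f$ is twice continuously differentiable on $\mathbb B$, and for all $x,y\in\mathbb B$,*

$$\|\nabla^2f(x)-I\|\le\tfrac1{32},\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,\qquad\|\nabla f(0)\|\le2^{-10}.$$

Let $\mathcal F$ be the set of these functions. By strong convexity, each $f\in\mathcal F$ has a unique minimizer $x^*$, with $\nabla f(x^*)=0$ and $\|x^*\|\le2^{-9}$.

**Remark 2.1** The numerical constants are only a normalization. Suppose that $\nabla^2f$ is $M$-Lipschitz near a minimizer at which it is positive definite. For a matrix $\bar H\succeq\mu I\succ0$, the function $y\mapsto\varrho^{-2}f(\bar x+\varrho\bar H^{-1/2}y)$ belongs to $\mathcal F$ if the image of $\mathbb B$ lies in that neighborhood and

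$$\varrho M\mu^{-3/2}\le\tfrac1{64},\qquad\|\bar H^{-1/2}\nabla^2f(\bar x)\bar H^{-1/2}-I\|\le\tfrac1{64},\qquad\|\nabla f(\bar x)\|\le2^{-10}\varrho\mu^{1/2}.$$

For small $\varrho$, these conditions hold once $\bar x$ and $\bar H$ are close enough to the minimizer and its Hessian. The required closeness does not depend on $b$, and the transformation changes all numbers of bits by bounded amounts. We do not count this preliminary work.

### 2.2 Algorithms, accuracy profiles and costs

A *problem* is a function $f\in\mathcal F$ together with a map $(x,\nu)\mapsto f_\nu(x)$ satisfying (S2).

An *algorithm* makes requests $(x,\nu)\in\mathbb B\times(0,1]$ and finally returns a point $\hat x\in\mathbb B$. Each decision is a Borel function of the earlier replies and of a random seed. Arithmetic is exact and free. The algorithm has *precision $b$* if, on every problem, it terminates almost surely and

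$$\mathbb P\big(\|\hat x-x^*\|\le2^{-b}\big)\ge\tfrac23 .$$

**Definition 2.1 (profile and cost)** *For each evaluated point $x$, let $s(x)$ be the largest number of bits requested at $x$. The accuracy profile of a run is*

$$N(s)=|\{x\mid s(x)>s\}|.$$

*For a continuous nondecreasing function $c:[0,\infty)\to[0,\infty)$, the cost of the run is $\sum_xc(s(x))$. We denote by $W^*$ the infimum, over algorithms of precision $b$, of the worst-case expected cost.*

Each point is therefore paid for only once, at its final accuracy. Our upper bounds also hold when every request is counted and paid for separately.

The function $\Phi$ is increasing and $\Phi(y)/y$ is nonincreasing. Hence

$$\Phi(y)\le ny,\qquad\Phi(\lambda y)\le\lambda\Phi(y)\quad(\lambda\ge1).\tag{2.1}$$

## 3 A derivative-free Newton algorithm with non-monotone accuracy

Let $b\ge2$ and $J=\lfloor\log b\rfloor$. For each *level* $l=0,\dots,J$, define

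$$p_l=2^{l-J}b,\qquad\theta_l=2^{-p_l},\qquad\Delta_l=\frac{\theta_l}{512n},\qquad\nu_l=\Delta_l^3 .$$

Then $\frac14<\theta_0\le\frac12$, $\theta_{l+1}=\theta_l^2$ and $\theta_J=2^{-b}$. The accuracy $\nu_l$ has

$$3p_l+3\log(512n)\le3p_l+s_0/2\tag{3.1}$$

bits.

### 3.1 Difference formulas based on inexact values

Fix a level $l$ and a point $x$ with $\|x\|\le\frac12$. Write $\Delta=\Delta_l$, and let $\tilde f$ denote values of accuracy $\nu_l$ or finer. For the coordinate vectors $e_i$ and unit vectors $u,v$, put

$$g_i=\frac{\tilde f(x+\Delta e_i)-\tilde f(x-\Delta e_i)}{2\Delta},$$

$$a(u,v)=\frac{\tilde f(x+\Delta u+\Delta v)-\tilde f(x+\Delta u)-\tilde f(x+\Delta v)+\tilde f(x)}{\Delta^2}.$$

We use three estimates of level $l$:

- the *gradient* $g=(g_i)_i$;
- the *product* with a vector $d$, namely $w=\|d\|\,(a(e_i,d/\|d\|))_i$, where $w=0$ if $d=0$;
- the *Hessian* $A=(a(e_i,e_j))_{i,j}$.

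A gradient or a product is called a *batch* and takes at most $4n$ evaluations. A Hessian takes at most $4n^2$.

**Lemma 3.1** *Suppose that Assumption 2.1 holds. Then the estimates of level $l$ satisfy*

$$\|g-\nabla f(x)\|\le2^{-18}\theta_l^2,\qquad\|w-\nabla^2f(x)d\|\le\frac{\theta_l}{64}\|d\|,\qquad\|A-\nabla^2f(x)\|\le\frac{\theta_l}{64}.$$

**Proof.** Taylor's formula gives $|g_i-\partial_if(x)|\le\Delta^2/6+\nu_l/\Delta=\frac76\Delta^2$. With exact values, $a(u,v)$ equals

$$\int_0^1\!\!\int_0^1u^\top\nabla^2f(x+t\Delta u+t'\Delta v)\,v\,dt\,dt'.$$

Therefore $|a(u,v)-u^\top\nabla^2f(x)v|\le\Delta+4\nu_l/\Delta^2=5\Delta$. The three errors are thus at most $\frac76\sqrt n\Delta^2$, $5\sqrt n\Delta\|d\|$ and $5n\Delta$. ∎

### 3.2 Proposed algorithm

The algorithm stores a matrix $A$ and its level $i$. It renews them at the iterations in a given set $\mathcal K\subset\{1,\dots,J-1\}$.

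**Algorithm 3.1** Derivative-free Newton algorithm with non-monotone accuracy

- **Step 0:** Set $x_0=0$, $A=I$, $i=0$ and $j=0$.
- **Step 1:** If $j\in\mathcal K$, let $A$ be the Hessian of level $j$ at $x_j$, and set $i=j$.
- **Step 2:** Compute the gradient $g$ of level $j$ at $x_j$.
- **Step 3:** Set $x_{j+1}=x_j+\mathrm{Solve}(j,-g)$, using Algorithm 3.2.
- **Step 4:** Increase $j$ by one. If $j=J$, return $x_J$. Otherwise go to Step 1. ∎

**Algorithm 3.2** Subroutine $\mathrm{Solve}(l,r)$ (cf. [10])

- **Step 1:** If $l=i$, return $A^{-1}r$.
- **Step 2:** Set $d_1=\mathrm{Solve}(l-1,r)$.
- **Step 3:** Compute the product $w$ of level $l$ with $d_1$ at $x_j$.
- **Step 4:** Set $d_2=\mathrm{Solve}(l-1,r-w)$, and return $d_1+d_2$. ∎

The levels of the products in one iteration, counted from $i$, follow the pattern $1,2,1,3,1,2,1,4,\dots$. The algorithm thus keeps returning to coarse values even when $x_j$ is very close to $x^*$.

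### 3.3 Convergence and accuracy profile

We first show that each level of the recursion squares the relative residual.

**Lemma 3.2** *Suppose that Assumption 2.1 holds and that $\|x_{j'}-x^*\|\le\theta_{j'}/128$ for all $j'\le j$. Let $H=\nabla^2f(x_j)$. Then, in iteration $j$ and for $i\le l\le j$, the vector $d=\mathrm{Solve}(l,r)$ satisfies $\|r-Hd\|\le\theta_l\|r\|/8$.*

**Proof.** We use induction on $l$. If $l=i=0$, the claim follows from $\|I-H\|\le1/32\le\theta_0/8$. If $l=i\ge1$, then

$$\|A-H\|\le\theta_i/64+\|x_i-x_j\|\le\theta_i/32 .$$

Hence $\|A^{-1}\|\le2$ and $\|r-Hd\|=\|(A-H)A^{-1}r\|\le\theta_i\|r\|/16$.

Now let $l>i$ and $\theta=\theta_{l-1}$. Since $\|H^{-1}\|\le2$, the induction hypothesis gives $\|d_1\|\le3\|r\|$. By Lemma 3.1, $\|w-Hd_1\|\le\frac3{64}\theta^2\|r\|$, and so $\|r-w\|\le\theta\|r\|/4$. Consequently,

$$\|r-H(d_1+d_2)\|\le\|r-w-Hd_2\|+\|w-Hd_1\|\le\Big(\frac1{32}+\frac3{64}\Big)\theta^2\|r\|\le\frac{\theta_l}8\|r\|.\qquad∎$$

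**Lemma 3.3** *Suppose that Assumption 2.1 holds. For every choice of $\mathcal K$, the iterates satisfy $\|x_j-x^*\|\le\theta_j/128$. This remains true if some accuracies are replaced by finer ones.*

**Proof.** The case $j=0$ follows from $\|x^*\|\le2^{-9}$. Assume the claim up to $j$, and let $d=x_{j+1}-x_j$ and $H=\nabla^2f(x_j)$. Lemma 3.1 gives $\|g\|\le\theta_j/64$. We have

$$H(x_{j+1}-x^*)=\big[H(x_j-x^*)-\nabla f(x_j)\big]+\big[\nabla f(x_j)-g\big]+\big[g+Hd\big].$$

By the Lipschitz condition and Lemmas 3.1 and 3.2, the three terms have norms at most $2^{-15}\theta_j^2$, $2^{-18}\theta_j^2$ and $2^{-9}\theta_j^2$. Their sum is less than $\theta_{j+1}/256$, and $\|H^{-1}\|\le2$. ∎

Next we count the evaluations. A *phase* is a maximal sequence of iterations $i,\dots,i'-1$ using the same stored matrix. Iteration $j$ computes one gradient of level $j$, and $2^{j-l}$ products of level $l$ for $i<l\le j$. Hence, apart from at most one Hessian of level $i$, the phase consists of

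$$\text{at most }2^{i'-l}\text{ batches of level }l,\qquad i\le l<i'.\tag{3.2}$$

**Theorem 3.4** *Let $n\ge4$, $b\ge2$ and $\ell=\lceil\log n\rceil$. Take*

$$\mathcal K=\{j\mid0<j<J,\ j\equiv J\ (\mathrm{mod}\ \ell)\}.$$

*On every problem, Algorithm 3.1 returns a point within $2^{-b}$ of $x^*$. It makes $\mathcal O(\Phi(b))$ evaluations, none of which has more than $\frac32b+s_0$ bits. For every $s\ge s_0$, at most $\mathcal O(\Phi(b/s))$ of them have more than $s$ bits.*

**Proof.** The error bound is Lemma 3.3. The highest level used is $J-1$, so (3.1) gives the bound on the number of bits.

We claim that, for every $y>0$, the levels $l$ with $2^{J-l}<y$ account for $\mathcal O(\Phi(y))$ evaluations. If $y\le n$, these levels satisfy $l>J-\ell$. They occur only in batches of the last phase, and (3.2) gives at most $8ny$ evaluations. If $y>n$, they occur in at most $1+\log y/\log n$ phases. Each phase has at most one Hessian and $2^{\ell+1}\le4n$ batches, and hence $\mathcal O(n^2)$ evaluations. This proves the claim.

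The choice $y=2b$ includes all levels. If an evaluation of level $l$ has more than $s\ge s_0$ bits, then $p_l>s/6$ by (3.1), so it is included by $y=6b/s$. The result follows from (2.1). ∎

## 4 A lower bound on the accuracy profile of every algorithm

In this section $b\ge2s_0$ and $m=\lfloor n/4\rfloor$, so that $n/7\le m\le n/4$.

We add independent random layers of rapidly decreasing size to a quadratic function. A coarse evaluation reveals nothing about the small layers. We then show that $m$ evaluations which do see a layer can improve the approximation of $x^*$ only by a limited number of bits.

### 4.1 A layered random problem

Let $D=2\lceil\Phi(b)\rceil+2$. Let $\mathcal W$ be the Euclidean space of arrays $w=(w_1,\dots,w_D)$ with $w_d\in(\mathbb R^n)^{\otimes d}$, and let $|w|$ be the Euclidean norm of all the entries. Each array defines a polynomial

$$h_w(x)=\sum_{d=1}^D2^{-d}\langle w_d,x^{\otimes d}\rangle .$$

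On $\mathbb B$, termwise differentiation gives

$$\|\nabla h_w\|\le2|w|,\qquad\|\nabla^2h_w\|\le6|w|.\tag{4.1}$$

The *layers* are the integers $k\ge0$ with $s_k:=2^ks_0\le b$. Put $\eta_k=2^{-2s_k}$, so that $\eta_0\le n^{-80}$ and $\eta_{k+1}=\eta_k^2$. With independent standard Gaussian vectors $\xi_k\in\mathcal W$, define

$$f(x)=\tfrac12\|x\|^2+\sum_k\eta_kh_{\xi_k}(x),\qquad f_\nu(x)=\tfrac12\|x\|^2+\sum_{k:\ s_k<\log(1/\nu)}\eta_kh_{\xi_k}(x).\tag{4.2}$$

An evaluation *sees* layer $k$ if it has more than $s_k$ bits. Let $\mathcal G$ be the event that, for every $k$, the derivatives of $h_{\xi_k}$ of orders $0$ to $3$ have norm at most $\eta_k^{-1/4}$ on $\mathbb B$.

**Lemma 4.1** *We have $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal G$, (4.2) is a problem in the sense of Section 2.2.*

**Proof.** The Sudakov–Fernique inequality [20, Section 7.2] states that $\mathbb E\sup X\le\mathbb E\sup Y$ for centered Gaussian processes with $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$. For unit vectors $u_i,v_i$,

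$$|u_1\otimes\dots\otimes u_d-v_1\otimes\dots\otimes v_d|^2=2-2\prod_i\langle u_i,v_i\rangle\le\sum_i\|u_i-v_i\|^2 .$$

Compare with $Y_u=\sum_i\langle\zeta_i,u_i\rangle$, where the $\zeta_i\in\mathbb R^n$ are independent standard Gaussian vectors. It follows that a standard Gaussian $d$-linear form has expected norm at most $d\sqrt n$. The largest derivative norm appearing in $\mathcal G$ for one layer therefore has expectation at most $\sqrt n\sum_dd^42^{-d}\le150\sqrt n$. By Markov's inequality,

$$1-\mathbb P(\mathcal G)\le150\sqrt n\sum_k\eta_k^{1/4}\le0.01.$$

On $\mathcal G$, the sum of the layers from $k$ onward and its first three derivatives are bounded by $\sum_{k'\ge k}\eta_{k'}^{3/4}\le2^{-s_k}$. For $k=0$ this gives $f\in\mathcal F$. For the first layer omitted from $f_\nu$, it gives $|f_\nu-f|\le\nu$. ∎

We now fix an algorithm and its seed, and run it on (4.2) without conditioning on $\mathcal G$. The *history at time $t$* consists of the first $t$ replies. It determines the next request or the output. Stopping times refer to these histories and may be infinite.

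Define the space of undetected perturbations of layer $k$ by

$$V_k(t)=\{w\in\mathcal W\mid h_w(x)=0\text{ at every point }x\text{ where layer }k\text{ has been seen by time }t\}.$$

Given the other layers, a reply that sees layer $k$ reveals exactly one linear functional of $\xi_k$. Any other reply reveals nothing about $\xi_k$. Conditioning on one reply at a time gives the following standard fact (cf. [18, Chapter 6]).

**(G)** *Given the other layers and the history at time $t$, the vector $\xi_k$ is Gaussian on an affine space parallel to $V_k(t)$, with identity covariance on that space.*

For $z\in\mathbb B$, let $\sigma_1(k,t,z)\ge\dots\ge\sigma_n(k,t,z)\ge0$ be the singular values of the map

$$V_k(t)\to\mathbb R^n,\qquad w\mapsto\eta_k\nabla h_w(z).\tag{4.3}$$

They measure the remaining uncertainty about $\nabla f(z)$. As long as layer $k$ has not been seen, linear polynomials show that

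$$\sigma_n(k,t,z)\ge\eta_k/2\ge\eta_k^2.\tag{4.4}$$

Suppose that layer $k$ is seen at no more than $m$ new points between times $t$ and $t'$. Then $V_k(t')$ has codimension at most $m$ in $V_k(t)$, and the max-min formula for singular values gives

$$\sigma_m(k,t',z)\ge\sigma_{2m}(k,t,z).\tag{4.5}$$

### 4.2 Uncertainty of the gradient and location of the minimizer

The first lemma says that an uncertain gradient at $x^*$ prevents the algorithm from confining $x^*$ to a subspace of small dimension.

**Lemma 4.2** *Let $T$ be a stopping time and $\kappa>0$ a constant. Suppose that a layer $k$, a number $\delta>0$ and an affine subspace $S$ of dimension less than $m$ are determined by the history at time $T$. Then*

$$\mathbb P\big(T<\infty,\ f\in\mathcal F,\ \sigma_m(k,T,x^*)\ge\delta,\ \operatorname{dist}(x^*,S)\le\kappa\delta\big)\le41n\kappa .$$

**Proof.** Split the event according to the values of $T$ and $k$, and condition as in (G). Then $S$, $\delta$ and $V=V_k(T)$ are fixed. Let $\gamma$ be the conditional law of $\xi_k$, and let $E$ be the set of values of $\xi_k$ for which the event occurs. It suffices to prove $\gamma(E)\le41n\kappa$. By (4.1), we may assume $\delta\le2\eta_k$.

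For $z\in\mathbb R^n$, put $E_z=E\cap\{\|x^*-z\|\le\delta\}$, and suppose that $E_z\ne\emptyset$. Then $z\in\mathbb B$. The map (4.3) is Lipschitz in $z$ with constant $6\eta_k\le1/32$, so $\sigma_m(k,T,z)\ge\delta/2$. The image of the unit ball of $V$ thus contains a centered $m$-dimensional ball of radius $\delta/2$. Since $\dim S<m$, there are a unit vector $v$ orthogonal to $S$ and an array $w\in V$ with $|w|\le1$ such that

$$h:=\eta_kh_w\quad\text{satisfies}\quad\nabla h(z)=\tfrac\delta2v .$$

Let $\mathcal F'$ be the set of $C^2$ functions with $\|\nabla^2f-I\|\le\frac14$ on $\mathbb B$ and $\|\nabla f(0)\|\le\frac14$. Each of them has a unique minimizer, which is interior. For $\xi_k\in E_z$ and $|\tau|\le1$, the shift $\xi_k\mapsto\xi_k+\tau w$ replaces $f$ by $f+\tau h\in\mathcal F'$. The minimizer $x(\tau)$ of this function satisfies

$$x(\tau)-x^*=-\tau\bar H^{-1}\nabla h(x^*),$$

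where $\bar H$ is the mean Hessian of $f+\tau h$ on the segment joining the two points.

We have $\|\bar H^{-1}-I\|\le\frac13$ and $\|\nabla h(x^*)-\frac\delta2v\|\le\delta/32$. Hence $\|\bar H^{-1}\nabla h(x^*)-\frac\delta2v\|\le\delta/4$, and

$$\|x(\tau)-x^*\|\le|\tau|\delta,\qquad|\langle v,x(\tau)-x^*\rangle|\ge|\tau|\delta/4.\tag{4.6}$$

Consider the sets $E_z+9j\kappa w$ for the integers $j$ with $9|j|\kappa\le1/n$. There are at least $1/(9n\kappa)$ of them, and they are pairwise disjoint. Indeed, an intersection would give two elements of $E_z$ that differ by $\tau w$ with $9\kappa\le|\tau|\le1$. By (4.6), their minimizers would differ by more than $2\kappa\delta$ in the direction $v$. This is impossible because both lie within $\kappa\delta$ of $S$.

Again by (4.6), all these sets are contained in

$$E'_z=\{f\in\mathcal F',\ \|x^*-z\|\le(1+1/n)\delta\}.$$

If $\mu$ is the mean of $\gamma$, and $u\in V$ has $|u|\le1$, then

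$$\gamma(E_z+u)+\gamma(E_z-u)=2\mathrm e^{-|u|^2/2}\int_{E_z}\cosh\langle u,\xi-\mu\rangle\,d\gamma(\xi)\ge2\mathrm e^{-1/2}\gamma(E_z).$$

Pairing $j$ with $-j$ gives $\gamma(E_z)\le9\mathrm e^{1/2}n\kappa\,\gamma(E'_z)$. This inequality also holds when $E_z$ is empty. Integrating it over $z\in\mathbb R^n$ and dividing by the volume of a ball of radius $\delta$, we obtain

$$\gamma(E)\le9\mathrm e^{1/2}(1+1/n)^nn\kappa\le41n\kappa.\qquad∎$$

The second lemma goes in the opposite direction. The points at which much of the gradient is known lie close to one subspace of small dimension.

**Lemma 4.3** *Fix a layer $k$, a history at time $t$, and points $y_1,\dots,y_p\in\mathbb B$ with $0\le p\le\Phi(b)$. Suppose that layer $k$ has been seen at no more than $m^2$ points other than these. Put*

$$P(x)=\prod_{i=1}^p\frac{\|x-y_i\|^2}{4n}.$$

*For all $\delta,\omega>0$, there is a linear subspace $S$ of dimension less than $m$ such that*

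$$z\in\mathbb B,\quad P(z)\ge\omega,\quad\sigma_{2m}(k,t,z)<\delta\qquad\Longrightarrow\qquad\operatorname{dist}(z,S)\le\frac{8m\delta}{\eta_k\omega}.$$

**Proof.** Let $Z$ be the set of points satisfying the left-hand side, and let $\rho=8m\delta/(\eta_k\omega)$. Suppose that no suitable $S$ exists. Then $Z$ contains $m$ linearly independent vectors. Choose $z_1,\dots,z_m\in Z$ whose parallelepiped has more than half of the supremal volume.

Each $z_j$ has distance greater than $\rho/2$ from the span of the others. Otherwise we could replace it by a point of $Z$ at distance greater than $\rho$ from that span, which would more than double the volume. Hence the dual basis $z_1',\dots,z_m'$ of $L=\operatorname{span}\{z_1,\dots,z_m\}$ satisfies $\|z_j'\|<2/\rho$.

Let $U_j$ be spanned by the left singular vectors of (4.3) at $z_j$ with indices $2m,\dots,n$. Then

$$\|\operatorname{proj}_{U_j}(\eta_k\nabla h_w(z_j))\|\le\delta|w|\qquad\text{for all }w\in V_k(t),\tag{4.7}$$

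and $\dim(U_j\cap L^\perp)\ge n-3m+1>m$. For vectors $u_j\in U_j\cap L^\perp$, define the quadratic form

$$Q(x)=\sum_{j=1}^m\langle u_j,x\rangle\langle z_j',x\rangle .$$

Since each $u_j$ is orthogonal to $L$, we have $Q(z_j)=0$ and $\nabla Q(z_j)=u_j$.

The tuples $(u_1,\dots,u_m)$ form a space of dimension greater than $m^2$. We can therefore choose one with $\max_j\|u_j\|=1$ such that $Q$ vanishes at all the seen points other than $y_1,\dots,y_p$. The polynomial $PQ$ then vanishes at every seen point, and its degree is at most $D$.

We next bound its coefficients. The form $Q$ is represented by the array $4\sum_ju_j\otimes z_j'$, whose norm is less than $8m/\rho$. Multiplication by $\langle y,x\rangle$ corresponds to $w_d\mapsto2y\otimes w_d$, and multiplication by $\|x\|^2$ corresponds to $w_d\mapsto4I\otimes w_d$. Thus a factor $\|x-y_i\|^2$ increases the norm of the array by a factor of at most $4\sqrt n+5\le4n$. It follows that $PQ=h_w$ for some $w\in V_k(t)$ with $|w|<8m/\rho$.

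Take $j$ with $\|u_j\|=1$. Since $Q(z_j)=0$, we have $\nabla h_w(z_j)=P(z_j)u_j\in U_j$. Then (4.7) gives

$$\eta_k\omega\le\delta|w|<8m\delta/\rho=\eta_k\omega,$$

a contradiction. ∎

For a fixed number of points, the condition on $S$ is semialgebraic in the points and in $\delta,\omega$. By semialgebraic selection, $S$ can be chosen as a Borel function of these data. It may therefore be used in Lemma 4.2.

### 4.3 The lower bound at all accuracies

We now apply the two lemmas alternately.

**Lemma 4.4** *Let the problem be (4.2) conditioned on $\mathcal G$. Every algorithm of precision $b$ satisfies*

$$\mathbb E\,N(s)\ge\Phi(b/s)/1568\qquad\text{for all }s_0\le s\le b/24 .$$

**Proof.** Choose $k$ with $s\le s_k<2s$, write $\eta=\eta_k$, and fix the seed. For $u\ge0$, let $T_u$ be the time just before layer $k$ is seen at a $(u+1)$-st distinct point, and call this point $y_{u+1}$. If the algorithm stops earlier, let $T_u$ be the termination time and $y_{u+1}=\hat x$. In both cases, $y_{u+1}$ is determined at time $T_u$.

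Write each integer $i\ge0$ as $i=em+q$ with $0\le q<m$, and put

$$\kappa_e=\eta^{n^{3e}},\qquad\delta_i=\kappa_e^{3q+2}.$$

Then $\delta_{i+1}\le\kappa_e^3\delta_i$, including when $q=m-1$.

Whenever $(i+1)m\le\Phi(b)$, let $S_i$ be the subspace of Lemma 4.3 at time $T_{(i+1)m}$, with $p=em^2$, $\delta=\delta_{i+1}$ and $\omega=\kappa_e^{1/2}$. That lemma applies because $(i+1)m\le p+m^2$. Its distance bound is

$$\frac{8m\delta_{i+1}}{\eta\kappa_e^{1/2}}\le8m\kappa_e^{3/2}\delta_i\le\kappa_e\delta_i.\tag{4.8}$$

For each $i$ with $im\le\Phi(b)$, apply Lemma 4.2 with $\delta=\delta_i$ and $\kappa=\kappa_e$ to the following subspaces:

- the point $\{y_{u+1}\}$ at time $T_u$, for each $im\le u<(i+1)m$;
- the subspace $S_i$ at time $T_{(i+1)m}$, if it is defined.

The exceptional events have total probability at most $41nm(m+1)\sum_e\kappa_e\le0.01$.

Consider a terminating run in $\mathcal G$ outside these events. We claim that, for all $i$ with $im\le\Phi(b)$,

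$$\sigma_{2m}(k,T_{im},x^*)\ge\delta_i,\tag{4.9}$$

$$\|y_{u+1}-x^*\|>\kappa_e^{3q+3}\qquad\big(im\le u<(i+1)m\big).\tag{4.10}$$

For $i=0$, (4.9) follows from (4.4). Suppose that (4.9) holds for $i$ and that (4.10) holds for all smaller indices. By (4.5), $\sigma_m(k,T_u,x^*)\ge\delta_i$ for $im\le u\le(i+1)m$. Since no exceptional event occurs, (4.10) holds for $i$.

If $S_i$ is defined, we also get $\operatorname{dist}(x^*,S_i)>\kappa_e\delta_i$. Moreover, (4.10) and the inequality $7m^3\le(n^3-1)/2$ give

$$P(x^*)\ge\prod_{e'<e}\Big(\frac{\kappa_{e'}^{6m}}{4n}\Big)^{m^2}\ge\prod_{e'<e}\kappa_{e'}^{7m^3}=\eta^{7m^3(n^{3e}-1)/(n^3-1)}\ge\kappa_e^{1/2}.$$

In view of (4.8), Lemma 4.3 now forces $\sigma_{2m}(k,T_{(i+1)m},x^*)\ge\delta_{i+1}$. This completes the induction.

Suppose in addition that $\|\hat x-x^*\|\le2^{-b}$. Put $u=N(s_k)$ and $Y=b/(2s_k)\ge6$. We show that $u\ge\Phi(Y)/196$. This is clear if $u>\Phi(b)$. Otherwise write $\lfloor u/m\rfloor=em+q$. Since $y_{u+1}=\hat x$, (4.10) gives

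$$Y<3(q+1)n^{3e}.$$

If $e=0$, then $q>Y/3-1\ge Y/6$, and so $u\ge qm\ge nY/42\ge\Phi(Y)/42$. If $e\ge1$, then $Y\le n^{4e}$, and so $\Phi(Y)\le4en^2\le196em^2\le196u$.

By (2.1), such a run satisfies $N(s)\ge u\ge\Phi(b/s)/784$. After averaging over the seed, the conditional probability of such a run given $\mathcal G$ is at least $\frac23-\frac1{99}>\frac12$. ∎

The highest accuracies are handled by a localized linear perturbation. This is the usual construction for the admissible error level (cf. [12]).

**Lemma 4.5** *There is a distribution of problems under which every algorithm of precision $b$ satisfies $\mathbb E\,N(\frac32b-s_0)\ge n/4$.*

**Proof.** Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\zeta\in\mathbb R^n$ and $\varrho>0$, put

$$\psi(x)=\chi(\|x\|^2/\varrho^2)\langle\zeta,x\rangle .$$

There is an absolute constant $K\ge1$ such that the $j$-th derivative of $\psi$ has norm at most $K\|\zeta\|\varrho^{1-j}$ for $0\le j\le3$. We fix $C_0\ge40$ so that $(32K)^{3/2}\le2^{C_0}$.

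Let $\varepsilon=2^{-b}$ and $\varrho^2=32K\varepsilon$. Since $b\ge2s_0$, we have $\varrho^2\le2^{-10}$. Let $\zeta$ be centered Gaussian with covariance $(64\varepsilon^2/n)I$, and take $f(x)=\frac12\|x\|^2-\psi(x)$. Requests with more than $\frac32b-s_0$ bits receive the exact value. All other requests receive $\frac12\|x\|^2$.

By Markov's inequality, $\|\zeta\|\le32\varepsilon$ with probability at least $15/16$. On this event, $f\in\mathcal F$, $x^*=\zeta$ and $|\psi|\le\varrho^3\le2^{s_0-3b/2}$, so we have a problem.

Each exact reply reveals at most one linear functional of $\zeta$. Given a terminal history with $N(\frac32b-s_0)\le n/2$, the vector $\zeta$ is therefore Gaussian on an affine space of dimension $d\ge n/2$, with the original variance in each direction. The unit ball of $\mathbb R^d$ has volume at most $(2\pi\mathrm e/d)^{d/2}$. Bounding the density by its maximum, we see that $\|\hat x-\zeta\|\le\varepsilon$ has conditional probability at most

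$$\Big(\frac{\mathrm en}{64d}\Big)^{d/2}\le\Big(\frac{\mathrm e}{32}\Big)^{d/2}\le\frac18 .$$

Hence both $\|\zeta\|\le32\varepsilon$ and $N(\frac32b-s_0)>n/2$ hold with probability at least $\frac23\cdot\frac{15}{16}-\frac18=\frac12$. Conditioning on $\|\zeta\|\le32\varepsilon$ gives the required distribution. ∎

We can now state the counterpart of Theorem 3.4.

**Theorem 4.6** *Let $n\ge4$ and $b\ge2s_0$. There is a distribution of problems, depending only on $n$ and $b$, under which every randomized algorithm of precision $b$ satisfies*

$$\mathbb E\,N(s)\ge\frac{\Phi(b/s)}{3200}\qquad\text{for all }s_0\le s\le\tfrac32b-s_0 .$$

**Proof.** Mix the distributions of Lemmas 4.4 and 4.5 with equal weights. The first covers $s\le b/24$. The second covers $s>b/24$, because then $\Phi(b/s)\le24n$ and $N$ is nonincreasing. ∎

## 5 Optimal total cost

### 5.1 Arbitrary cost functions

For $u\ge s_0$, define

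$$\mathcal I(u)=c(s_0)\,\Phi(b/s_0)+\int_{s_0}^u\Phi(b/s)\,dc(s),$$

and put $u_\pm=\frac32b\pm s_0$.

**Theorem 5.1** *Let $n\ge4$ and $b\ge24ns_0$. Let $c$ be continuous, nonnegative and nondecreasing, and let $W$ be the worst-case cost of the algorithm of Theorem 3.4. Then*

$$\frac{\mathcal I(u_-)}{3200}\le W^*\le W\le\mathcal O(\mathcal I(u_+)).$$

*If $c(u_-)>0$, then $W\le\mathcal O\big(c(u_+)/c(u_-)\big)\,W^*$. In particular, $W\le\mathcal O(\Lambda)\,W^*$ if $\Lambda\ge1$ and $c(2s)\le\Lambda c(s)$ for all $s$.*

**Proof.** If a run evaluates $N_{\rm tot}$ points, its cost lies between

$$c(s_0)N(s_0)+\int_{s_0}^\infty N(s)\,dc(s)\qquad\text{and}\qquad c(s_0)N_{\rm tot}+\int_{s_0}^\infty N(s)\,dc(s).$$

Taking expectations under the distribution of Theorem 4.6 gives the lower bound. Since $b/s_0\ge n$ and $\log s_0=\mathcal O(\log n)$, we have $\Phi(b)=\mathcal O(\Phi(b/s_0))$. The upper bound then follows from Theorem 3.4.

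Finally, $b\le u_-\le u_+\le2b$. Hence

$$\mathcal I(u_+)-\mathcal I(u_-)\le n\,c(u_+),\qquad\mathcal I(u_-)\ge\Phi(b/u_-)\,c(u_-)\ge\tfrac23n\,c(u_-),$$

which proves the remaining statements. ∎

**Corollary 5.2** *Let $n\ge4$, $b\ge24ns_0$ and $c(s)=s^\beta$ with $\beta>0$. Then*

$$W^*=\begin{cases}\Theta_\beta(n^{2-\beta}b^\beta)&\text{if }\beta<1,\\ \Theta(nb\log n)&\text{if }\beta=1,\\ \Theta_\beta(nb^\beta)&\text{if }\beta>1.\end{cases}$$

**Proof.** For $b\le u\le2b$, the interval $[b/n,u]$ contributes $\beta nb\int_{b/n}^us^{\beta-2}ds$ to $\mathcal I(u)$. This has the stated order. The rest of $\mathcal I(u)$ is at most

$$\int_0^{b/n}\Phi(b/s)\,dc(s)=n^2\Big(\frac bn\Big)^\beta\int_0^1\Big(1+\frac{\log(1/t)}{\log n}\Big)\beta t^{\beta-1}dt=\mathcal O_\beta(n^{2-\beta}b^\beta).\qquad∎$$

### 5.2 Algorithms that seldom loosen the accuracy

An algorithm *loosens* the accuracy when it requests a larger $\nu$ than in the preceding request. Let $W_R^*$ be defined like $W^*$, but over the algorithms that loosen the accuracy at most $R-1$ times in each run. The case $R=1$ is that of monotone schedules.

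**Theorem 5.3** *Let $n\ge4$, $b\ge24ns_0$ and $c(s)=s^\beta$ with $\beta>0$. For an integer $1\le R\le n$, put $\alpha=b\,(nR^\beta)^{-1/(1+\beta)}$. Then*

$$W_R^*=\Theta_\beta\big(W^*+n^2\alpha^\beta\big).$$

*In particular, $W_1^*=\Theta_\beta(n^{1+1/(1+\beta)}b^\beta)$. For $c(s)=s$,*

$$W_R^*=\Theta\Big(nb\big(\log n+\sqrt{n/R}\,\big)\Big).$$

**Proof.** The definition of $\alpha$ gives

$$\frac bn\le\alpha\le\frac bR,\qquad n\,\frac b\alpha\Big(\frac bR\Big)^\beta=n^2\alpha^\beta.\tag{5.1}$$

*Lower bound.* Since $W_R^*\ge W^*$, it suffices to prove $W_R^*=\Omega_\beta(n^2\alpha^\beta)$. We use (4.2) and fix the seed. Since $\alpha\ge24s_0$, there are layers $k\le k'$ with

$$\frac\alpha{48}<s_k\le\frac\alpha{24},\qquad\frac b{48R}<s_{k'}\le\frac b{24R}.$$

Call an evaluation *fine* if it sees layer $k'$, and *coarse* otherwise. We cut the run into consecutive blocks, ending at stopping times $T_1<T_2<\cdots$, and set $T_0=0$.

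- A block that starts with a coarse evaluation continues as long as the evaluations are coarse. It is assigned layer $k'$.
- A block that starts with a fine evaluation continues as long as the evaluations are fine and it sees layer $k$ at no more than $m$ new points. It is assigned layer $k$.

Let $k_j$ be the layer assigned to block $j$. It is determined at time $T_{j-1}$, and block $j$ sees it at no more than $m$ new points.

The run has at most $R$ maximal stretches of coarse evaluations and at most $R$ of fine ones. A fine block that does not end its stretch contains $m$ points that are new for layer $k$, and all of them are counted in $N(s_{k'})$. There are therefore at most $R$ coarse blocks and at most $R+N(s_{k'})/m$ fine blocks. If $N(s_k)\le m^2$, there are at most $3n$ blocks in all.

Put $\rho_0=1$, $\delta_j=\rho_{j-1}\eta_{k_j}^2$ and $\rho_j=\rho_{j-1}\eta_{k_j}^3$. At time $T_j$, define a subspace $S_j$ as follows. If the algorithm stops, let $S_j=\{\hat x\}$. Otherwise take the subspace of Lemma 4.3 for layer $k_{j+1}$, with $p=0$, $\omega=1$ and $\delta=\delta_{j+1}$. Its distance bound is $8m\eta_{k_{j+1}}\rho_j\le\rho_j$. If that lemma does not apply because more than $m^2$ points have been seen, let $S_j=\{0\}$.

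For $j\le3n$, apply Lemma 4.2 at time $T_j$ with layer $k_j$, subspace $S_j$, $\delta=\delta_j$ and $\kappa=\eta_0$. The exceptional events have total probability at most $123n^2\eta_0\le0.01$.

Consider a terminating run in $\mathcal G$ outside these events, with $N(s_k)\le m^2$. By (4.4), the inequality $\sigma_{2m}(k_j,T_{j-1},x^*)\ge\delta_j$ holds for $j=1$. If it holds for $j$, then (4.5) and the absence of exceptional events give

$$\operatorname{dist}(x^*,S_j)>\eta_0\delta_j\ge\rho_j.$$

Lemma 4.3 then yields the inequality for $j+1$, if there is another block. At the last block we obtain $\|\hat x-x^*\|>\rho_j$.

If this run has error at most $2^{-b}$, then

$$b<6Rs_{k'}+6\Big(R+\frac{N(s_{k'})}m\Big)s_k\le\frac b2+\frac{\alpha N(s_{k'})}{4m}.$$

Average over the seed and condition on $\mathcal G$. With probability at least $\frac12$, either $N(s_k)>m^2$ or $N(s_{k'})>2mb/\alpha$. The cost is then at least

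$$\min\big\{m^2s_k^\beta,\ (2mb/\alpha)s_{k'}^\beta\big\},$$

which is $\Omega_\beta(n^2\alpha^\beta)$ by (5.1).

*Upper bound.* We use the levels of Section 3. Let $i_0$ be the least level with $p_{i_0}\ge s_0$, and let $i_1$ be the greatest level with $p_{i_1}\le\alpha/2$. Put $i_2=J-\lfloor\log(R+1)\rfloor$. Then

$$p_{i_1}>\alpha/4\ge6s_0,\qquad\frac b{2R}\le p_{i_2}\le\frac{2b}R,\qquad1\le i_0\le i_1\le i_2\le J-1 .$$

Run Algorithm 3.1 with $\mathcal K=\{i_0,\dots,i_1\}$. In the iterations before $i_0$, use the accuracy $\nu_{i_0}$ throughout. In the iterations after $i_1$, replace each accuracy $\nu_l$ by $\min\{\nu_l,\nu_{i_2}\}$. By Lemma 3.3, this algorithm has precision $b$.

An iteration $j\in\mathcal K$ uses only level $j$. Hence the accuracy can be loosened only at the end of a batch of level greater than $i_2$. By (3.2), there are at most $2^{J-i_2}-2\le R-1$ such batches.

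The cost has four parts.

1. The iterations before $i_0$ make $\mathcal O(ns_0)=\mathcal O(n^2)$ evaluations, each with $\mathcal O(\alpha)$ bits.
2. The iterations in $\mathcal K$ cost $\mathcal O_\beta\big(n^2\sum_{j\le i_1}p_j^\beta\big)=\mathcal O_\beta(n^2\alpha^\beta)$.
3. There are at most $2^{J-i_1}\le4b/\alpha$ later batches. Those with accuracy $\nu_{i_2}$ cost $\mathcal O_\beta(n^2\alpha^\beta)$ in total, by (5.1).
4. The remaining batches cost $\mathcal O_\beta\big(nb^\beta\sum_{1\le u\le\log(n+1)}2^{(1-\beta)u}\big)$. This is $\mathcal O_\beta(W^*)$ by Corollary 5.2.

Adding the four parts completes the proof. ∎

For $c(s)=s$, Theorem 5.3 shows that a cost of order $nb\log n$ requires $R=\Omega(n/\log^2n)$, and that $R$ of this order is sufficient.

## 6 Concluding Remarks

We have determined the accuracy profile needed to locate a nondegenerate minimizer from function values. Between $b$ bits and $\max\{b/n,s_0\}$ bits, halving the number of bits doubles the order of the number of evaluations required. A single algorithm follows this law without knowing the cost function. For costs $s^\beta$ and $b\ge24ns_0$, no monotone schedule matches it, even when old evaluations can be resumed.

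The results have three limitations. First, they are local: evaluations are confined to the normalized ball, and the work of reaching it is not counted. Second, the errors are arbitrary within their bounds. Smooth or statistically independent errors may permit cheaper algorithms. Third, the highest accuracy is determined only within $\mathcal O(\log n)$ bits. This is harmless when $c(2s)\le\Lambda c(s)$. For a cost $\nu^{-q}$, however, Theorem 5.1 gives the exact dependence $2^{3qb/2}$ on $b$ but leaves a factor $n^{\mathcal O(q)}$ undetermined.

The constants have not been optimized, and no numerical experiments are reported. It remains to be seen whether non-monotone schedules also save time at moderate precision inside a trust-region method such as that of [11].
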